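# Extensive Frustration and the Promise Gap in Random Quantum Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum satisfiability is a promise problem, and a random unsatisfiable instance respects the promise only if its energy is not too small. Laumann, Moessner, Scardicchio and Sondhi conjectured that this energy is extensive. For Haar-random projectors of rank one, we prove the conjecture in two regimes. For $k=2$ it holds throughout the unsatisfiable phase. For every $\varepsilon>0$ and all sufficiently large $k$, it holds at every clause density above $(1+\varepsilon)2^k/(ek^2)$. The latter bound is asymptotically sharp, since instances below $(1-\varepsilon)2^k/(ek^2)$ are satisfiable with high probability. The large-$k$ proof works with Gibbs states and rests on monogamy of entanglement between the qubits and the disorder. We also show that the satisfiable phase disappears at projector rank exactly $\max(k,2^{k-2})$. From that rank on, the energy is extensive at every positive density.

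## I. Introduction

Every assignment to an unsatisfiable Boolean formula violates at least one clause. Quantum formulas have no such floor: a sum of projectors with trivial kernel can have an exponentially small lowest eigenvalue. Bravyi's quantum satisfiability problem, $k$-QSAT, which is QMA$_1$-complete for $k\ge3$ [2, 3], therefore comes with a promise that the ground state energy is zero or at least inverse polynomial. A random ensemble models this problem only where it keeps the promise.

Laumann, Moessner, Scardicchio and Sondhi [1] raised this issue when they introduced random $k$-QSAT. They conjectured that the energy is extensive in the unsatisfiable (UNSAT) phase. For $k=2$ they gave a heuristic argument for a lower bound $N^{1-\epsilon}$ on $N$ qubits. For larger $k$ they noted that no suitable unsatisfiable subgraphs were known. Indeed, at rank one every subgraph of bounded size is satisfiable (SAT) with high probability, so the frustration is collective.

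Most later work has concerned the dimension of the kernel. Ambainis, Kempe and Sattath [4] proved satisfiability up to a clause density $\alpha$ of order $2^k/k^2$. Bravyi, Moore and Russell [5] proved unsatisfiability above $0.573\cdot2^k$, and Ravelomanana [6] recently lowered this to $(1+o(1))2^k/k$. The quantum Shearer bound [7] points to the value $2^k/(ek^2)$ on the SAT side. That bound is tight for large local dimension [8], but qubits can do better than it.

Dimension counts do not see small eigenvalues, and less is known about the energy. A standard annealed estimate makes it extensive for $\alpha>2^k\ln2$. For $k=3$ and sufficiently large constant $\alpha$, Chan and Xu [9] certify an extensive energy in polynomial time.

After fixing definitions in Sec. II, we prove in Sec. III that rank-one 2-QSAT has extensive energy at every $\alpha>1/2$, which is its whole UNSAT phase.

Sec. IV contains the main result. At rank one and for large $k$, the energy is extensive above $(1+o(1))2^k/(ek^2)$, while it vanishes below $(1-o(1))2^k/(ek^2)$. Thus exact solutions and states of vanishing energy density disappear at the same density, to leading order in $k$. The section ends by determining the critical rank, another question left open in Ref. [1]. Sec. V lists what remains open, notably a window near the transition for each fixed $k\ge3$.

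## II. Definition of random QSAT

Take $N$ qubits and $M=\lfloor\alpha N\rfloor$ independent clauses. Clause $b$ consists of a uniformly random set $I_b$ of $k$ qubits and a Haar-random projector $\Pi_b$ of rank $r$ on them. Let $E_0$ be the lowest eigenvalue of $H=\sum_b\Pi_b$. Until Sec. IV E we take $r=1$ and write $\Pi_b=|\phi_b\rangle\langle\phi_b|$. We set $D=2^k$ and $p=1/D$.

"With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed. Ref. [1] instead includes each $k$-set independently. That ensemble can be sandwiched between ours at two nearby densities, after discarding $o(N)$ repeated supports. Since $E_0$ increases with the set of clauses, our w.h.p. conclusions hold for both.

We call the energy **extensive** if $\liminf_N\mathbb E E_0/N>0$. Changing one clause changes $E_0$ by at most 1. By McDiarmid's inequality, extensivity therefore gives a $\delta>0$ such that
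$$\Pr(E_0\ge\delta N)\ge1-e^{-\Omega(N)}.$$
In particular, the promise is kept.

We use two known facts.

* **Geometrization [1].** On a fixed hypergraph with fixed ranks, almost every choice of projectors minimizes $\dim\ker H$.
* **Dimer coverings [10].** If each rank-one clause can be assigned a distinct qubit from its support, there is a satisfying product state for every choice of projectors.

## III. 2-QSAT

Random 2-QSAT is SAT for $\alpha<1/2$ and UNSAT for $\alpha>1/2$ [1].

**Theorem 1.** *For $k=2$, $r=1$ and every $\alpha>1/2$, the energy is extensive.*

We first bound the energy of product states. We then show that measuring a few qubits of a low-energy state leaves it nearly a product.

### A. Product states are frustrated

W.h.p. the giant component has at least $2\xi N$ more edges than vertices, where $\xi=\xi(\alpha)>0$ [11]. Delete repeated edges and all edges at vertices of degree above $\Delta$. Choose $\Delta$ so that w.h.p. at most $\xi N$ edges are lost.

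Let $G$ be the union of the remaining components that have more edges than vertices, and let $H_G$ be its Hamiltonian. If $G$ has $v$ vertices, it has at least $v+\xi N$ edges. For each fixed $n$, w.h.p. every component of $G$ has at least $n$ vertices, since no subgraph of bounded size has more edges than vertices.

**Lemma 2.** *There is $c=c(\alpha)>0$ such that w.h.p. every product state has energy at least $cN$ in $H_G$.*

*Proof.* Take a $t$-net of the pure states of a qubit, of size $O(t^{-2})$. Suppose a product state $\psi$ has $\|\Pi_b\psi\|>t$ on at most $\xi N/2$ edges. Then a product $\psi'$ of net points has $\|\Pi_b\psi'\|\le3t$ on at least $v+\xi N/2$ edges.

For fixed $\psi'$ these events are independent, each with probability at most $27t^2$. The union bound gives
$$O(t^{-2})^v\,2^M\,(27t^2)^{v+\xi N/2},$$
which tends to zero for small $t$. Take $c=t^2\xi/2$. ∎

### B. Low-energy states can be rounded

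*Proof of Theorem 1.* Fix small $\theta_0,\zeta>0$ and a large $n$. Partition the vertices of $G$ into trees $B$ with between $n$ and $(\Delta+1)n$ vertices. This can be done by repeatedly cutting a minimal subtree of size at least $n$ from a rooted spanning tree, and joining the last remainder to a neighboring piece.

Almost surely the kernel of the tree Hamiltonian $H_B$ is the image of the symmetric subspace under a product of invertible one-qubit maps [1]. So for **every** pair $i\ne j$ in $B$, there is a rank-one projector $\Pi_{ij}$ on these two qubits that annihilates $\ker H_B$. Hence $\Pi_{ij}\le H_B/\gamma_B$, where $\gamma_B$ is the least positive eigenvalue of $H_B$.

Only finitely many shapes of tree occur. Thus there is $\gamma=\gamma(n,\zeta,\Delta)>0$ such that w.h.p. at most $\zeta N$ vertices lie in trees with $\gamma_B<\gamma$.

Now fix such an instance and a ground state $\rho$. We use the conditioning method of Refs. [12, 13]. Put each qubit into a set $X$ independently with probability $\theta$. Apply a fixed informationally complete measurement to each qubit of $X$, and reset it to $|0\rangle$. Call the resulting conditional state $\tau$.

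Let $f_i(\theta)\in[0,\ln2]$ be the expected entropy of qubit $i$ when only $X\setminus\{i\}$ is measured. Writing $x_j$ for the outcome at $j$, we have
$$-f_i'(\theta)=\sum_{j\ne i}\mathbb E\,I(i:x_j\mid\text{outcomes on }X\setminus\{i,j\}).$$
By Pinsker's inequality and informational completeness, some $\theta\le\theta_0$ therefore satisfies
$$\sum_{i\ne j}\mathbb E\|\tau_{ij}-\tau_i\otimes\tau_j\|_1^2\le CN/\theta_0.\tag{1}$$

Let $\lambda_i$ be the smaller eigenvalue of $\tau_i$. It vanishes on $X$. For unmeasured $i\ne j$ in the same tree,
$$\lambda_i\lambda_j\le\operatorname{Tr}\Pi_{ij}(\tau_i\otimes\tau_j)\le\|\tau_{ij}-\tau_i\otimes\tau_j\|_1+\operatorname{Tr}\Pi_{ij}\tau .$$
Averaged over outcomes, the last term is at most $\operatorname{Tr}\rho H_B/\gamma_B$. Put $m_B=|B|^{-1}\sum_{i\in B}\lambda_i^2$. Squaring, summing and using (1) gives
$$\frac1N\,\mathbb E\sum_{B:\gamma_B\ge\gamma}|B|\,m_B^2\le\frac{C'}{n\theta_0}+\frac{2(\Delta+1)n}{\gamma}\frac{E_0}{N}=:\omega .$$
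By Hölder's inequality, $\mathbb E\sum_{i\in G}\lambda_i\le(\zeta+\omega^{1/4})N$.

Form the product of the top eigenvectors of the $\tau_i$. On an edge $ij$, its trace distance from $\tau$ is at most $\sqrt{\lambda_i+\lambda_j}$. Also $\mathbb E\operatorname{Tr}H_G\tau\le E_0+\Delta\theta_0N$. Lemma 2 now gives
$$c\le E_0/N+\Delta\theta_0+\Delta\sqrt{\zeta+\omega^{1/4}} .$$
Choose $\theta_0$ and $\zeta$ small and then $n$ large. The right side is then below $c$ unless $E_0/N$ exceeds a positive constant. ∎

## IV. $k$-QSAT

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $k_0$ such that the following hold for $r=1$ and all $k\ge k_0$.*

*(a) If $\alpha\le(1-\varepsilon)2^k/(ek^2)$, then $E_0=0$ w.h.p.*

*(b) If $\alpha\ge(1+\varepsilon)2^k/(ek^2)$, then the energy is extensive.*

Part (a) is a refinement of Ref. [4]. The substance is (b), whose proof runs as follows.

If the energy density vanished, there would be a low-temperature Gibbs state that satisfies almost every clause and changes very little when one clause is removed. In such a state we identify *excited* qubits, which are forced into a triplet with a virtual qubit formed by their neighbors. Each excited qubit makes a further clause harder to satisfy by a factor $4/3$, and so helps to excite the other qubits of that clause.

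If $3x/k$ is the fraction of excited qubits, one step of this feedback gives $x\mapsto Ke^x$, with $K=\alpha k^2/2^k$. For $K>1/e$ there is no fixed point. The runaway contradicts the insensitivity of the state to a single clause.

### A. Existence of the SAT phase

We use the following form of the quantum local lemma [4, 7].

**Lemma 4.** *Suppose each clause acts on at most $k$ qubits and has relative rank $p_b$. If $\sum_{b\ni i}p_b\le1/(ek)$ for every qubit $i$, the instance is SAT.*

*Proof.* Let $R(A)$ be the relative dimension of the common kernel of the clauses supported in $A$. We show $R(A)\ge(1-1/k)R(A\setminus i)$ by induction on $|A|$. Counting codimensions gives
$$R(A)\ge R(A\setminus i)-\sum_{b\ni i,\ I_b\subseteq A}p_b\,R(A\setminus I_b).$$
By induction, $R(A\setminus I_b)\le(1-1/k)^{-(k-1)}R(A\setminus i)\le eR(A\setminus i)$. The claim follows, and so $R(A)>0$ for all $A$. ∎

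*Proof of Theorem 3(a).* We may take $\alpha=(1-\varepsilon)D/(ek^2)$. Put $\mu=2^{-10k}$.

If $u$ clauses cover at most $(k-\frac54)u$ qubits, then at least $5u/4$ of their slots repeat an earlier qubit. The expected number of such sets of clauses is at most
$$\big[e\alpha2^k(2k)^{5/4}(u/N)^{1/4}\big]^u.$$
For large $k$ the sum over $1\le u\le\mu N$ tends to zero. So w.h.p. no such set exists.

Let $B_0$ be the set of qubits of degree above $(1+\varepsilon/2)k\alpha$. Its density is doubly exponentially small in $k$, so w.h.p. $|B_0|\le\mu N/(10k)$. Starting from $B=B_0$, apply these rules to clauses not contained in $B$:

* If a clause has at least two qubits in $B$, add its qubits to $B$.
* If two clauses meet $B$ and share a qubit outside $B$, add the qubits of both.

A step absorbs $u'\in\{1,2\}$ clauses and adds at most $u'(k-1)-1$ qubits. After $t=2|B_0|>0$ steps, the $u\le2t$ absorbed clauses would cover at most
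$$|B_0|+(k-1)u-t\le(k-\tfrac54)u$$
qubits. This is impossible, so the process stops with $|B|\le\mu N/2$.

The same covering property shows that fewer than $\mu N$ clauses lie inside $B$, and that they satisfy Hall's condition. They therefore have a satisfying product state. Fix it on $B$.

Every other clause meeting $B$ does so in one qubit, and becomes a clause of relative rank at most $2p$. Each qubit outside $B$ lies in at most one of these. Its total weight in Lemma 4 is at most $p\big((1+\varepsilon/2)k\alpha+1\big)$, which is below $1/(ek)$ for large $k$. ∎

### B. One clause barely moves the Gibbs state

We turn to (b). Fix a large $k$ and suppose the energy is not extensive at $M'=\lfloor(1+\varepsilon)DN/(ek^2)\rfloor$ clauses. Along a subsequence of $N$ we can choose $\beta\to\infty$ with $\beta\,\mathbb EE_0\le N$.

Let $F(m)=\mathbb E\ln\operatorname{Tr}e^{-\beta H_m}$, where $H_m$ has $m$ clauses. This function is nonincreasing, with $F(0)=N\ln2$ and $F(M')\ge-N$. Hence some $M$ between $(1+\varepsilon/2)DN/(ek^2)$ and $M'$ satisfies
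$$F(M-1)-F(M)\le\kappa:=4ek^2p/\varepsilon .$$
We work with this $M$ and redefine $\alpha=M/N$. Then $K=\alpha k^2p$ lies in $[(1+\varepsilon/2)/e,\,1]$.

Fix a clause $a$. Let $\rho$ and $\rho_0$ be the Gibbs states with and without $a$, and put
$$\Psi=\rho^{1/2},\qquad\Phi=\rho_0^{1/2}.$$
We regard these as vectors in the space of square-integrable matrix-valued functions of the disorder, with inner product $\mathbb E\operatorname{Tr}A^\dagger B$. Qubit operators act by left multiplication. Both vectors have Hilbert–Schmidt norm one at every sample point.

The relative entropy bounds the squared distance between square roots. Thus
$$\|\Psi-\Phi\|^2\le\mathbb E\,S(\rho\|\rho_0)\le F(M-1)-F(M)\le\kappa.\tag{2}$$
Also $\beta\,\mathbb E\operatorname{Tr}\rho H=\mathbb ES(\rho)-F(M)\le2N$. By symmetry among the clauses,
$$\|\Pi_a\Psi\|\to0.\tag{3}$$

**Conventions.** From now on, norms and inner products denote their limits as $N\to\infty$ along a fixed ultrafilter. We write
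$$\langle X\rangle=\langle\Psi,X\Psi\rangle,\qquad\langle X\rangle_0=\langle\Phi,X\Phi\rangle.$$
By (2), these differ by at most $2\sqrt\kappa\,\|X\|$. Note that $\kappa$ is exponentially small in $k$. Constants $C$ may depend on $\varepsilon$. The symbol $o(1)$ refers to $k\to\infty$, uniformly in the depth $l$ introduced below.

A *probe* is an additional independent uniformly random qubit. W.h.p. the neighborhoods of any fixed radius of $a$ and of finitely many probes are disjoint trees. We set local operators to zero where their neighborhood is not a tree, which affects no limit. For $j\in I_a$, the *branch* at $j$ is the part of the tree reached from $j$ without using $a$.

Two symmetries will be used repeatedly.

* **(S1)** For a probe $i$ and operators $X_{b,i}$ given by a local rule, $\big\langle\sum_{b\ni i}X_{b,i}\big\rangle=\alpha\big\langle\sum_{i\in I_a}X_{a,i}\big\rangle$.
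* **(S2)** Projectors attached to distinct probes by the same local rule commute. Their joint law is exchangeable in both $\Psi$ and $\Phi$. In $\Phi$ the qubits of $I_a$ may be counted as probes, provided the rule ignores $a$.

### C. Excited qubits

Call a clause *regular* if $|\langle\phi_b|P|\phi_b\rangle|\le D^{-1/4}$ for every nonidentity Pauli string $P$. The $2m$-th moment of this expectation value is at most $(2m-1)!!\,D^{-m}$. Taking $m=10$ and a union bound shows that a clause is irregular with probability $O(p^3)$.

Put $\eta=D^{-1/8}$. By the Pauli expansion, every marginal of a regular $\phi_b$ on at most $k/16$ qubits lies between $1-\eta$ and $1+\eta$ times the maximally mixed state.

Write $\operatorname{tr}_j$ for the normalized partial trace. An **excitation** at qubit $j$ is a pair of projectors $(n,S)$ such that $n$ acts trivially on $j$, $S\le n$, and
$$\tfrac14(1-3\eta)\,n\le\operatorname{tr}_jS\le\tfrac14(1+3\eta)\,n .$$
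One should think of $n$ as flagging a virtual qubit, and of $S$ as the singlet between it and $j$. Compare the sunflower hypergraphs of Ref. [5].

Excitations $(n_c,S_c)$ at $j$ that act on otherwise disjoint systems combine into the excitation
$$n=1-\prod_c(1-n_c),\qquad S=\sum_cS_c\prod_{c'<c}(1-n_{c'}).\tag{4}$$

Next suppose the qubits $j$ of a set $A\subseteq I_b$ carry excitations on disjoint branches. Fix a cutoff $m\le k/16-1$, and put $g_m(x)=(4/3)^{\min(x,m)}$. For $\pi\subseteq A$, let $J$ consist of its first $\min(|\pi|,m)$ elements, and define
$$Q_\pi=\prod_{j\in\pi}n_j\prod_{j\in A\setminus\pi}(1-n_j),\qquad P_\pi=Q_\pi\prod_{j\in J}(1-S_j),\qquad B_\pi=\operatorname{tr}_JP_\pi .$$
The operator $B_\pi$ is supported and invertible on the range of $Q_\pi$. If $b$ is regular, then
$$B_\pi\le\frac{(1+\eta)^m}{g_m(|\pi|)}\,Q_\pi,\qquad\langle\phi_b|P_\pi|\phi_b\rangle\le(1+\eta)B_\pi.\tag{5}$$

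Below, $\sigma$ runs over the three Pauli matrices.

**Lemma 5.** *Let $b$ be regular and $A=I_b\setminus\{i\}$. There is an excitation $(n,S)$ at $i$ such that $S$ annihilates every state annihilated by $\Pi_b$ and all the $S_j$, and*
$$n\ge(1+\eta)^{-m-1}\sum_{\pi}g_m(|\pi|)\,P_\pi\Big(\sum_\sigma\sigma_i\Pi_b\sigma_i\Big)P_\pi.\tag{6}$$

*Proof.* Fix $\pi$ and drop the subscript. Write $f=\langle\phi_b|=\sum_{s=0,1}\langle s|_i\otimes f_s$. Let $L$ be the column with entries $f_0P$ and $f_1P$.

Consider the linear map
$$\varrho\mapsto\big[\operatorname{Tr}_J\big(\langle s'|\varrho|s\rangle P\big)\big]_{s,s'}$$
on operators on $J\cup\{i\}$. It is positive, since a pure $\varrho$ gives a Gram matrix. It sends the marginal of $\phi_b$ to $LL^\dagger$, and the maximally mixed state to $\frac12\,1\otimes B$. Hence $LL^\dagger$ lies between $\frac12(1\pm\eta)\,1\otimes B$. Summing the two diagonal blocks, $fPf^\dagger$ lies between $(1\pm\eta)B$.

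With inverses taken on the range of $Q$, define the projectors
$$n_\pi=L^\dagger(LL^\dagger)^{-1}L,\qquad S_\pi=Pf^\dagger(fPf^\dagger)^{-1}fP .$$
The range of $S_\pi$ lies in $\mathbb C^2\otimes\operatorname{ran}L^\dagger$, so $S_\pi\le n_\pi$. Moreover
$$\operatorname{tr}_iS_\pi=\tfrac12L^\dagger\big(1\otimes(fPf^\dagger)^{-1}\big)L .$$
This lies between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$ times $n_\pi/4$. Different $\pi$ have orthogonal ranges, so $n=\sum_\pi n_\pi$ and $S=\sum_\pi S_\pi$ form an excitation.

If $\Pi_b$ and all the $S_j$ annihilate $\psi$, then $fP_\pi\psi=Q_\pi f\psi=0$. Thus $S\psi=0$.

Finally, (5) gives $n_\pi\ge2(1+\eta)^{-m-1}g_m(|\pi|)\,L^\dagger L$. Here $L^\dagger L=P(\operatorname{Tr}_i\Pi_b)P$, and $2\operatorname{Tr}_i\Pi_b=\Pi_b+\sum_\sigma\sigma_i\Pi_b\sigma_i$. This proves (6). ∎

We now build excitations recursively, using the cutoff $m_0=2\lceil\sqrt{\ln k}\,\rceil$.

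1. At depth zero, put $n^0_{j\to b}=S^0_{j\to b}=0$.
2. Obtain $(n^{l+1}_{b\to i},S^{l+1}_{b\to i})$ from the excitations $(n^l_{j\to b},S^l_{j\to b})$, $j\in I_b\setminus\{i\}$, by Lemma 5. Take it to be zero if $b$ is irregular.
3. Obtain $(n^{l+1}_{i\to a},S^{l+1}_{i\to a})$ by combining these over all $b\ni i$ with $b\ne a$, as in (4).

Write $n_i^{l+1}$ for the flag obtained in step 3 when no clause is omitted.

For every fixed $l$ and $j\in I_a$ we have, in the limit,
$$S^l_{j\to a}\Psi=0.\tag{7}$$
To see this, let $H_T$ be the sum of the clauses within distance $l$ of $a$, and let $\gamma_T$ be its least positive eigenvalue. The projector $S^l_{j\to a}$ annihilates $\ker H_T$, so it is at most $H_T/\gamma_T$. The law of $1/\gamma_T$ is tight as $N\to\infty$. Neighborhood sizes have bounded second moments, so (3), symmetry and Cauchy–Schwarz give $\mathbb E\operatorname{Tr}\rho H_T\to0$. This proves (7).

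Excited qubits make the clause $a$ costly, so there cannot be many of them.

**Lemma 6.** *Let $m_1=\lceil30\ln k\rceil$ and $\nu=\sum_{j\in I_a}n^l_{j\to a}$. For every $l$,*
$$\langle g_{m_1}(\nu)\rangle_0\le Ck^2 .$$

*Proof.* Take $A=I_a$ and cutoff $m_1$. Put $P=\sum_\pi P_\pi$, $G=g_{m_1}(\nu)$ and
$$w=\mathbf 1_{\{a\text{ regular}\}}\,P\,\Pi_a\,G\,\Phi .$$
By (7), $P\Psi=\Psi$. Hence $\langle w,\Psi\rangle=0$ by (3), and $\|(1-P)\Phi\|\le\sqrt\kappa$ by (2).

None of $P$, $G$, $\Phi$ depends on $\phi_a$. Regularity is invariant under Pauli conjugation, so the average of $\mathbf 1_{\{a\text{ regular}\}}\Pi_a$ is $(1-o(1))p$ times the identity. Since $1\le G\le k^9$, we get
$$|\langle w,\Phi\rangle|\ge(1-o(1))\,p\langle G\rangle_0 .$$
By (5), $\|w\|^2\le(1+o(1))\,p\langle G\rangle_0$. But $|\langle w,\Phi\rangle|=|\langle w,\Phi-\Psi\rangle|\le\|w\|\sqrt\kappa$. Therefore $p\langle G\rangle_0\le(1+o(1))\kappa$. ∎

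Put $q_l=\langle n^l_{j\to a}\rangle_0$, which is the same for all $j\in I_a$. Since $(4/3)^{m_1}\ge k^8$, the lemma implies
$$\langle\mathbf 1_{\{\nu>m_1\}}\rangle_0\le Ck^{-6},\qquad kq_l\le32\ln k.\tag{8}$$

### D. Satisfying the promise

To use (6), we need the weight of $\Psi$ on the vectors $\sigma_i\phi_a$. A state independent of $\phi_a$ gives each of them weight $p$. The danger is that $\Psi$, which avoids $\phi_a$, also avoids these nearby vectors. The next lemma excludes this, even after reweighting by the surrounding excitations.

For $i\in I_a$, put
$$\nu_i=\sum_{j\in I_a\setminus\{i\}}n^l_{j\to a},\qquad O_i=g_{m_0}(\nu_i)\,\big(1-n^{l+1}_{i\to a}\big).$$
These operators act trivially on $I_a$ and do not depend on $\phi_a$. They satisfy $O_i\ge0$ and $\|O_i\|\le(4/3)^{m_0}=k^{o(1)}$.

**Lemma 7.**
$$\sum_{i\in I_a}\sum_\sigma\langle O_i\,\sigma_i\Pi_a\sigma_i\rangle\ \ge\ 3p\sum_{i\in I_a}\langle O_i\rangle_0-o(kp).$$

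The proof is in Appendix A.

*Proof of Theorem 3(b).* Put $x_l=kq_l/3$. For a probe $i$,
$$n_i^{l+1}\ge\sum_{b\ni i}n^{l+1}_{b\to i}\big(1-n^{l+1}_{i\to b}\big).$$
Take expectations, and apply (S1), (6) and (7). By (7), $P_\pi\Psi=Q_\pi\Psi$. An irregular $a$ contributes only $O(p^3)\|O_i\|$ to each term. We obtain
$$\langle n_i^{l+1}\rangle\ge(1-o(1))\,\alpha\Big[\sum_{i\in I_a}\sum_\sigma\langle O_i\sigma_i\Pi_a\sigma_i\rangle-o(kp)\Big].$$
By (2) and (S2), the left side is at most $q_{l+1}+2\sqrt\kappa$. By (8),
$$\langle O_i\rangle_0\ge\langle g_{m_0}(\nu_i)\rangle_0-k^{o(1)}q_{l+1}=\langle g_{m_0}(\nu_i)\rangle_0-o(1).$$
Lemma 7 now gives
$$x_{l+1}\ge(1-o(1))\,K\,\langle g_{m_0}(\nu_i)\rangle_0.\tag{9}$$

It remains to estimate this expectation. Put $m_*=m_0/2$. Let $\tilde g(m)$ equal $(4/3)^m$ for $m\le m_*$, and continue it linearly with slope $\frac13(4/3)^{m_*}$. This function is convex and increasing.

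For large $k$ we have $\tilde g\le g_{m_0}$ on $[0,m_1]$, and $\tilde g\le k^2$ on $[0,k]$. By (8),
$$\langle g_{m_0}(\nu_i)\rangle_0\ge\langle\tilde g(\nu_i)\rangle_0-o(1).$$

By (S2), the flags on $I_a$ extend to an infinite exchangeable sequence. De Finetti's theorem makes $\nu_i$ a mixture of $\mathrm{Bin}(k-1,q)$ variables, with $q$ of mean $q_l$. The map $q\mapsto\mathbb E\,\tilde g(\mathrm{Bin}(k-1,q))$ is convex and increasing.

Let $x=\min(x_l,\,2\ln\ln k)$ and $U\sim\mathrm{Bin}(k-1,3x/k)$. Jensen's inequality gives
$$\langle\tilde g(\nu_i)\rangle_0\ge\mathbb E(4/3)^U-(2/3)^{m_*}\,\mathbb E\,2^U\ge(1+x/k)^{k-1}-(2/3)^{m_*}e^{3x}=(1-o(1))\,e^x .$$
So, for $k$ large enough and all $l$, (9) becomes
$$x_{l+1}\ge\frac{1+\varepsilon/4}{e}\,\exp\big(\min(x_l,\,2\ln\ln k)\big).$$

We have $x_1\ge1/e$. Since $e^x\ge ex$, the sequence grows geometrically until it reaches $2\ln\ln k$. The next term is at least $(\ln k)^2/e$, contradicting (8). Hence the energy is extensive at density $(1+\varepsilon)D/(ek^2)$, and by monotonicity at all larger densities. ∎

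For any $k$, the Golden–Thompson inequality gives $\mathbb E\operatorname{Tr}e^{-\beta H}\le2^N(1-p+pe^{-\beta})^M$. This is the annealed estimate that yields extensivity for $\alpha>2^k\ln2$. Together with Theorem 3, it shows that one absolute constant $C$ makes the rank-one energy extensive for all $k\ge2$ and $\alpha\ge C2^k/k^2$.

### E. QSAT at higher rank

Ref. [1] showed that the SAT phase is absent at rank $2^{k-1}$, observed that this bound is not tight, and left the critical rank open.

**Theorem 8.** *Let $k\ge2$, $1\le r\le2^k$ and $r_c=\max(k,2^{k-2})$.*

*(a) If $r<r_c$ and $\alpha<1/(k(k-1))$, then $E_0=0$ w.h.p.*

*(b) If $r\ge r_c$, the energy is extensive for every $\alpha>0$.*

*Proof.* (a) At these densities, w.h.p. every component has at most one cycle [14]. Orient each cycle, and orient the trees away from their cycle or from a root. This assigns $k-1$ of its own qubits to each clause, with no qubit assigned twice.

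If $r\le k-1$, split each projector into $r$ rank-one clauses. These have a dimer covering.

If $r<2^{k-2}$, contract a basis of the range of $\Pi_b$ with $\langle0|$ and $\langle1|$ on the one qubit not assigned to $b$. This gives $2r<2^{k-1}$ vectors on the assigned qubits. A state orthogonal to all of them satisfies $b$, whatever the remaining qubit does. Take the product of these states over all clauses.

(b) Start with two central clauses that share one qubit. Attach $n$ leaf clauses to each of their $2k-1$ qubits. We show that this tree is UNSAT for one choice of projectors when $n$ is large.

Let the range of each leaf projector contain the singlet between its central qubit and one other qubit, tensored with the full space of the remaining $k-2$ qubits. This requires rank $2^{k-2}$. It forces each central qubit and its $n$ partners into $\mathrm{Sym}^{n+1}\mathbb C^2$.

Let the range of each central projector contain $k$ generic vectors. These define $2k$ forms on $(\mathbb{CP}^1)^{2k-1}$. They have no common zero, because each is a general member of a linear system without base points.

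A satisfying state would give a nonzero functional on the forms of multidegree $(n+1,\dots,n+1)$ that vanishes on the ideal of these $2k$ forms. By the Nullstellensatz, the ideal contains every form of that multidegree once $n$ is large. So there is no satisfying state.

By geometrization, this fixed tree almost surely has positive energy. At any $\alpha>0$, the expected number of components isomorphic to it is linear in $N$. ∎

## V. Conclusions and Outlook

The conjectured extensive energy holds in the entire UNSAT phase for $k=2$, and for all ranks $r\ge r_c$. At rank one and large $k$, it holds outside a window of vanishing relative width around $2^k/(ek^2)$. In particular, the SAT–UNSAT transition has this asymptotic location.

Several questions remain. For fixed $k\ge3$ and $r<r_c$, we have not shown that the energy becomes extensive exactly where satisfiability is lost. At rank one, a narrow UNSAT phase with vanishing energy density is not excluded. We have also not computed $k_0$, and the proof of Theorem 3(b) gives no explicit lower bound on $E_0/N$. It would be interesting to know whether, at fixed $K>1/e$, the energy is a fraction of the infinite-temperature value $2^{-k}M$ that stays bounded away from zero as $k$ grows.

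## Appendix A: Monogamy Between Qubits and Disorder

We prove Lemma 7. The idea is to treat the dependence of $\Psi$ on a clause as a quantum register. Trading disorder for auxiliary quantum degrees of freedom also underlies the analysis of the SYK model in Ref. [15].

To avoid $\sigma_i\phi_a$, the state must contain a component in which almost every qubit of $a$ is maximally entangled with the register of $a$. Monogamy limits how much weight such components can have.

### 1. Registers

Give each clause an independent uniform sign $s_b$, on which $\Psi$ and $\Phi$ do not depend. For Pauli strings $P$ on $I_b$, define
$$u_P=\sqrt{D+1}\,\langle\phi_b|P|\phi_b\rangle\quad(P\ne1),\qquad u_1=s_b .$$
These functions are orthonormal and have mean zero in $L^2(\phi_b,s_b)$. Their span is the *register* $\mathcal R_b\cong(\mathbb C^4)^{\otimes I_b}$, with one factor for each letter of $P$. Operators defined on $\mathcal R_b$ are extended by zero on its orthogonal complement. All the operators below leave the hypergraph and the probes unchanged.

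For one-qubit Paulis $\tau,P$, including the identity, write $\tau P\tau=\chi(\tau,P)P$. The four maps
$$v_\tau\,\psi=\tfrac12\sum_P\chi(\tau,P)\,u_P\otimes P\psi$$
are isometries from $\mathbb C^2$ to $\mathbb C^4\otimes\mathbb C^2$ with orthogonal ranges. Let $e_{b,i}=v_1v_1^\dagger$, acting on qubit $i$ and factor $i$ of $\mathcal R_b$.

Identify $u_P$ with the matrix $P/\sqrt2$. Then
$$v_1\psi=2^{-1/2}\sum_{s,t}\psi_s\,|s\rangle\langle t|\otimes|t\rangle.$$
So $e_{b,i}$ projects qubit $i$ and one auxiliary qubit onto a maximally entangled state. Consequently $\|e_{b,i}e_{c,i}\|=1/2$ for $b\ne c$. Bounding the Gram matrix block by block, any $n$ of these projectors at the same qubit satisfy
$$\sum_be_{b,i}\le\frac{n+1}{2}.\tag{A1}$$

For $i\in I_a$ and a nonidentity Pauli $\sigma$, let $V_{i\sigma}$ be the tensor product of $v_\sigma$ at $i$ with $v_1$ on the rest of $I_a$. Put $y_{i\sigma}=V_{i\sigma}^\dagger\Psi$. Expand $\Pi_a=p\sum_P\langle\phi_a|P|\phi_a\rangle P$. For any vector $\psi$ independent of $(\phi_a,s_a)$, this gives
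$$\langle\sigma_i\Pi_a\sigma_i\,\psi,\Psi\rangle=p\langle\psi,\Psi\rangle+(D+1)^{-1/2}\langle\psi,y_{i\sigma}\rangle.\tag{A2}$$
The term involving $u_1$ drops out because $\Psi$ does not depend on $s_a$.

Apply $\|A\Psi\|^2\ge2\operatorname{Re}\langle A\Phi,A\Psi\rangle-\|A\Phi\|^2$ with $A=O_i^{1/2}\sigma_i\Pi_a\sigma_i$. Here $\|A\Phi\|^2=p\langle O_i\rangle_0$. Using (A2) and (2),
$$\langle O_i\sigma_i\Pi_a\sigma_i\rangle\ge p\langle O_i\rangle_0-2p\sqrt\kappa\,\|O_i\|-2\sqrt p\,|\langle O_i\Phi,y_{i\sigma}\rangle| .$$
It therefore suffices to prove
$$\sum_{i,\sigma}|\langle O_i\Phi,y_{i\sigma}\rangle|\le k^{11/12+o(1)}\sqrt p.\tag{A3}$$

### 2. Monogamy

On $\mathcal R_b$ put $W_b=\sum_{j\in I_b}(1-e_{b,j})$. Define the projectors, supported on $\mathcal R_b$,
$$T_b^w=\mathbf 1_{\{W_b\le w\}},\qquad R^w_{b,i}=\mathbf 1_{\{W_b-(1-e_{b,i})\le w\}}.$$
Then $T_b^w\le R^w_{b,i}$, and $R^w_{b,i}$ acts trivially on qubit $i$.

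For fixed $i$ and $w$, the $R^w_{b,i}$ commute with each other and with all the $e_{c,i}$. Put $R_i^w=\sum_{b\ni i}R^w_{b,i}$. Applying (A1) in each joint eigenspace gives
$$(R_i^w-1)_+\le2\sum_{b\ni i}R^w_{b,i}(1-e_{b,i}).$$
On the other hand,
$$\sum_{i\in I_b}R^w_{b,i}(1-e_{b,i})=W_bT_b^{w+1}\le(w+1)\,T_b^{w+1}.$$

Let $t_w=k\alpha\langle T_a^w\rangle$, and let $r_w=\langle(R_i^w-1)_+\rangle$ for a probe $i$. By (S1),
$$t_w\le1+r_w,\qquad r_w\le\frac{2(w+1)}{k}\,t_{w+1}.$$
The vector $\Phi$ is orthogonal to $\mathcal R_a$, so (2) gives $t_3\le k\alpha\kappa\le Ck$. Iterating downward yields $t_2\le C$, and then
$$r_1\le C/k,\qquad t_1\le C.\tag{A4}$$

From now on take $w=1$, and write $T=T_a^1$ and $R_i=R_i^1$. Note that $\sum_{i,\sigma}V_{i\sigma}V_{i\sigma}^\dagger\le T$.

For a qubit $j$, let $\Gamma_j$ be the projector onto the event that $R^1_{b,j}=1$ for some $b\ni j$ other than $a$. Let $\Gamma=\sum_{j\in I_a}\Gamma_j$. This operator acts only on the branches and their registers, so it commutes with $T$ and with each $V_{i\sigma}$. By (S1),
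$$\alpha\langle T\Gamma\rangle\le\langle R_i\mathbf 1_{\{R_i\ge2\}}\rangle\le2r_1 .$$
Since $k\alpha=K/(kp)$, (A4) gives
$$\langle T(1+\Gamma)\rangle\le Ckp.\tag{A5}$$

Next take $k$ probes, and let $\Gamma'$ be the sum of their $\Gamma_j$. Put
$$z=k^{2/3},\qquad z'=k^{5/6},\qquad Y=\mathbf 1_{\{\Gamma'>z'\}} .$$
For one more probe $i$, (S1) and exchangeability of the $k+1$ probes give
$$k\alpha\langle T(1-Y)\rangle\le\langle R_i(1-Y)\rangle\le r_1+\langle\Gamma_i(1-Y)\rangle\le r_1+\frac{z'+1}{k+1}.$$
Hence
$$\langle T(1-Y)\rangle\le Cz'p.\tag{A6}$$

### 3. The overlap is small

We split each term of (A3) using $Y$, which commutes with $O_i$, $\Gamma$ and $V_{i\sigma}$.

**The part $1-Y$.** By Cauchy–Schwarz and (A6),
$$\sum_{i,\sigma}|\langle O_i\Phi,(1-Y)y_{i\sigma}\rangle|\le k^{o(1)}\sqrt{3k\,\langle T(1-Y)\rangle}\le k^{11/12+o(1)}\sqrt p.\tag{A7}$$

**The part $Y$.** Here $\Gamma$ is large in $O_i\Phi$, whereas (A5) makes it small in $y_{i\sigma}$. To quantify this, put $h=z/(z+\Gamma)$.

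In the state $\Phi$, the counts $\Gamma$ and $\Gamma'$ are the two halves of $2k$ exchangeable indicators. Given their total $n$, the variable $\Gamma$ is hypergeometric, with mean $n/2$ and variance at most $n/4$. So $\Gamma<n/4$ has conditional probability at most $4/n$. It follows that
$$\|hY\Phi\|^2\le\frac4{z'}+\Big(\frac{4z}{z'}\Big)^2=O(k^{-1/3}).\tag{A8}$$

We must check that $O_i$ does not spoil this. Write $n_j=n^l_{j\to a}$. For different $j\in I_a$, the pairs $(n_j,\Gamma_j)$ act on different tensor factors.

The part of $\sum_{j\ne i}\Gamma_j$ that raises $\nu_i$ is
$$A_+=\sum_{j\ne i}n_j\Gamma_j(1-n_j).$$
A pattern of $m$ flags has at most $k$ neighbors with $m+1$ flags, and each of those has $m+1$ neighbors with $m$ flags. By the Schur test, $A_+$ has norm at most $\sqrt{k(m+1)}$ on the sector $\nu_i=m$.

The function $g_{m_0}$ is constant from $m_0$ on. Counting $A_+$, its adjoint and the single term $\Gamma_i$, we obtain
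$$\|[\Gamma,O_i]\|\le(4/3)^{m_0}\big(2\sqrt{km_0}+1\big)=k^{1/2+o(1)}.$$
The resolvent identity then gives $\|[h,O_i]\|\le\|[\Gamma,O_i]\|/z\le k^{-1/6+o(1)}$. With (A8), this yields $\|hYO_i\Phi\|\le k^{-1/6+o(1)}$. Therefore
$$\|h^{1/2}YO_i\Phi\|^2\le\|O_i\|\,\|hYO_i\Phi\|\le k^{-1/6+o(1)} .$$

Finally, (A5) gives
$$\sum_{i,\sigma}\|h^{-1/2}y_{i\sigma}\|^2\le\langle T(1+\Gamma/z)\rangle\le Ckp .$$
One more application of Cauchy–Schwarz shows that
$$\sum_{i,\sigma}|\langle O_i\Phi,Yy_{i\sigma}\rangle|\le k^{-1/12+o(1)}\sqrt{3k\cdot Ckp}=k^{11/12+o(1)}\sqrt p .$$
Together with (A7), this proves (A3) and hence Lemma 7. ∎
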